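# On Posterior Consistency for the Pseudo-joint Asymmetric Laplace Likelihood: A Short Proof Under a Sharp Identifiability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the posterior consistency theorem of Sriram, Ramamoorthi and Ghosh (2016) for several quantile curves fitted through a product of asymmetric Laplace densities. Under their boundedness, prior support and sieve assumptions, one application of Hoeffding's inequality shows that the posterior concentrates, almost surely and exponentially fast, on curves with small excess risk. Their conclusion, consistency in the empirical $L_2$ metric, follows under an identifiability condition on the true quantiles. The published statement omits such a condition, and we show that it is false without one. Our condition cannot be weakened. If the true quantile curves are bounded and the covariate determines the response distribution, it is necessary and sufficient for consistency to hold for every class and prior satisfying the original assumptions.

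AMS (2000) *subject classification.* Primary 62G20; Secondary 62C10, 62J02.
*Keywords and phrases.* Asymmetric Laplace density, Bayesian quantile regression, Identifiability, Posterior consistency.

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) estimates the conditional quantile of level $\tau\in(0,1)$ by minimizing $\sum_i\rho_\tau(Y_i-Q_\tau(X_i))$ over a class of curves $Q_\tau$, where $\rho_\tau(u)=u(\tau-I_{(u\le0)})$. Its Bayesian counterpart, due to Yu and Moyeed (2001), uses the asymmetric Laplace density (ALD) $f_\tau(u)=\tau(1-\tau)e^{-\rho_\tau(u)}$ as a working likelihood. To fit several curves $\mathbf Q=(Q_{\tau_1},\dots,Q_{\tau_K})$ together, Sriram, Ramamoorthi and Ghosh (2016), henceforth SRG, use the product

$$g_{\mathbf Q}(y,x)=\prod_{j=1}^K f_{\tau_j}\big(y-Q_{\tau_j}(x)\big).\tag{1}$$

Their Theorem 1, stated for $K=2$, asserts almost sure posterior consistency for independent, non-identically distributed responses.

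The argument of SRG bounds a fractional moment of the likelihood ratio in a separate lemma and extends the bound to small balls by the Cauchy–Schwarz inequality. It then treats a sieve and its complement in turn, and relies on a further proposition for the denominator of the posterior. Fractional moments are also the tool of Ramamoorthi et al. (2015) and of Sriram and Ramamoorthi (2014, 2018). The last two papers treat a single nonlinear quantile curve, obtaining consistency over compact classes and rates in probability, respectively.

This note gives a proof with only one probabilistic step. The log-likelihood ratio is bounded and Lipschitz in $\mathbf Q$, so Hoeffding's inequality keeps its average close to its mean throughout the sieve. On that event, both the numerator and the denominator of the posterior can be bounded by inspection. We need no fractional moments, no tests and no separate limit theorem for the denominator.

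The published statement needs a correction. Its assumptions do not ensure that the data identify the quantiles, and Example 1 below satisfies all of them while violating the conclusion. We therefore prove concentration in excess risk under the assumptions of SRG alone, and obtain their conclusion under an added identifiability condition. Proposition 1 shows that, in their setting, this covers exactly the data distributions for which their statement is true.

Uniform laws of large numbers are an established route to posterior concentration, and we claim no novelty for the strategy. The closest work in method is Jiang and Tanner (2008), who control the risk of a Gibbs posterior through uniform deviations on a sieve. Martin and Syring (2022) combine a uniform law with separation and prior mass conditions to get consistency in probability for i.i.d. data. Shalizi (2009) and Mildner (2026) study almost sure convergence with sieves in general settings, and the latter reports a counterexample to the rate theorem of the former. Both postulate a limiting risk function, which need not exist here. We use none of these results.

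Section 2 contains the complete proof, followed by some remarks. Section 3 shows that the added condition is needed, and Section 4 concludes.

## 2 Main Result

Let $Y_1,Y_2,\dots$ be independent responses with distribution functions $F_1,F_2,\dots$ and non-random covariates $X_i\in\mathcal X$. Write $P$ for their joint law, $E$ for expectation and $Y_{1:n}=(Y_1,\dots,Y_n)$. Fix $0<\tau_1<\dots<\tau_K<1$. Let $\mathcal G$ be a class of real functions on $\mathcal X$, and let $\Pi$ be a probability measure on $\mathcal G^K$ for which the maps $\mathbf Q\mapsto\mathbf Q(X_i)$ are measurable. The true curves are $\mathbf Q_0\in\mathcal G^K$. That is, $q_{ij}:=Q_{0\tau_j}(X_i)$ satisfies $F_i(q_{ij}-)\le\tau_j\le F_i(q_{ij})$.

As in SRG, the empirical $L_2$ metric and the supnorm metric are

$$d_n^2(\mathbf Q,\mathbf Q_0)=\frac1n\sum_{i=1}^n\sum_{j=1}^K|Q_{\tau_j}(X_i)-q_{ij}|^2,\qquad \mathbf e(\mathbf Q,\mathbf Q')=\sup_{x\in\mathcal X}\sum_{j=1}^K|Q_{\tau_j}(x)-Q'_{\tau_j}(x)|.$$

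The piecewise linear function $s\mapsto\rho_\tau(y-s)$ has slope $I_{(y\le s)}-\tau$. This gives the following form of the identity of Knight (1998):

$$\ell_i(\mathbf Q):=\log\frac{g_{\mathbf Q_0}(Y_i,X_i)}{g_{\mathbf Q}(Y_i,X_i)}=\sum_{j=1}^K\int_{q_{ij}}^{Q_{\tau_j}(X_i)}\big(I_{(Y_i\le s)}-\tau_j\big)\,ds.\tag{2}$$

The integrands lie in $[-1,1]$, so

$$|\ell_i(\mathbf Q)-\ell_i(\mathbf Q')|\le\mathbf e(\mathbf Q,\mathbf Q').\tag{3}$$

Put $L_n=\frac1n\sum_{i=1}^n\ell_i$, and call $R_n=EL_n$ the *excess risk*. The posterior based on (1) is

$$\Pi(B\mid Y_{1:n})=\frac{\int_Be^{-nL_n(\mathbf Q)}\,d\Pi(\mathbf Q)}{\int_{\mathcal G^K}e^{-nL_n(\mathbf Q)}\,d\Pi(\mathbf Q)}.\tag{4}$$

The first three assumptions are those of SRG. We drop their second moment condition and the compactness of $\mathcal X$, since neither is used.

ASSUMPTION 1. *For every $\delta>0$, the set $A_\delta=\{\mathbf Q:R_n(\mathbf Q)<\delta\ \forall\,n\}$ has $\Pi(A_\delta)>0$.*

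ASSUMPTION 2. *The class $\mathcal G$ is uniformly bounded.*

Accordingly, fix $D>0$ with $\mathbf e(\mathbf Q,\mathbf Q_0)\le D$ on $\mathcal G^K$. Since $\ell_i(\mathbf Q_0)=0$, (3) gives $|\ell_i|\le D$.

ASSUMPTION 3. *For all $b,c>0$ one can write $\mathcal G^K=W_n\cup V_n$, $n\ge1$, in such a way that*

*(i) $\Pi(V_n)\le C_1e^{-cn}$ for a constant $C_1$;*

*(ii) for each $\delta>0$ there is a constant $C_2$ such that $W_n$ is covered by at most $C_2e^{nb}$ balls of $\mathbf e$-radius $\delta$.*

To pass from $R_n$ to $d_n$ we need the following *separation property*: for every $\epsilon>0$ there is an $\eta>0$ such that

$$\{\mathbf Q:d_n(\mathbf Q,\mathbf Q_0)>\epsilon\}\subseteq\{\mathbf Q:R_n(\mathbf Q)>\eta\}\quad\text{for all large }n.\tag{5}$$

It follows from a condition on the data distribution alone. For $t,\kappa>0$, let

$$m_i(t)=\min_{j}\,\min\{F_i(q_{ij}+t)-\tau_j,\ \tau_j-F_i(q_{ij}-t)\},\qquad p_n(t,\kappa)=\frac1n\sum_{i=1}^nI_{(m_i(t)<\kappa)}.$$

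ASSUMPTION 4. *For every $t>0$, $\ \lim_{\kappa\downarrow0}\limsup_{n\to\infty}p_n(t,\kappa)=0$.*

In words, only a small fraction of the $F_i$ may be nearly flat next to a quantile of interest. This is the condition absent from SRG.

LEMMA 1. *Assumptions 2 and 4 imply (5).*

PROOF. Taking expectations in (2),

$$R_n(\mathbf Q)=\frac1n\sum_{i=1}^n\sum_{j=1}^Kr_{ij}\big(Q_{\tau_j}(X_i)-q_{ij}\big),\qquad r_{ij}(u)=\int_0^u\big(F_i(q_{ij}+s)-\tau_j\big)\,ds.\tag{6}$$

The last integrand is nondecreasing, nonpositive for $s<0$ and nonnegative for $s>0$. Hence $r_{ij}\ge0$, and $r_{ij}(u)\ge t\,m_i(t)$ when $|u|\ge2t$. So for any $u$, either $|u|<2t$, or $m_i(t)<\kappa$, or $r_{ij}(u)\ge t\kappa$. For $|u|\le D$ this gives

$$u^2\le4t^2+D^2I_{(m_i(t)<\kappa)}+\frac{D^2}{t\kappa}\,r_{ij}(u).$$

Summing over $j$ and averaging over $i$,

$$d_n^2(\mathbf Q,\mathbf Q_0)\le4Kt^2+KD^2p_n(t,\kappa)+\frac{D^2}{t\kappa}R_n(\mathbf Q).$$

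Choose $t$, and then $\kappa$, so that each of the first two terms is at most $\epsilon^2/3$ for all large $n$. Then (5) holds with $\eta=t\kappa\epsilon^2/(3D^2)$. ∎

The lower bound on $r_{ij}$ is familiar; see Sriram et al. (2013) and Sriram and Ramamoorthi (2014). Steinwart and Christmann (2011) give related inequalities between distance and excess risk for random covariates.

For the theorem we use the inequality of Hoeffding (1963, Theorem 2): the average $\bar Z$ of $n$ independent random variables with values in $[-D,D]$ satisfies $P(|\bar Z-E\bar Z|>\delta)\le2e^{-n\delta^2/(2D^2)}$ for every $\delta>0$.

THEOREM 1. *Suppose Assumptions 1, 2 and 3 hold.*

*(a) For every $\eta>0$, $\ \Pi(R_n(\mathbf Q)>\eta\mid Y_{1:n})=O(e^{-n\eta/8})$ a.s. $[P]$.*

*(b) If (5) also holds, and in particular under Assumption 4, then for every $\epsilon>0$,*

$$\Pi\big(d_n(\mathbf Q,\mathbf Q_0)>\epsilon\mid Y_{1:n}\big)\to0\quad a.s.\ [P],$$

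*and the convergence is exponentially fast.*

PROOF. Put $\delta=\eta/8$, and take $W_n,V_n$ from Assumption 3 with $b=\delta^2/(4D^2)$ and $c=D+5\delta$. Cover $W_n$ by at most $C_2e^{nb}$ balls of radius $\delta/2$, and select a point of $W_n$ from each ball that meets it.

By Hoeffding's inequality, the probability that $|L_n-R_n|>\delta$ at some selected point is at most $C_2e^{nb}\cdot2e^{-2nb}$, which is summable. Every point of $W_n$ is within $\delta$ of a selected point, and both $L_n$ and $R_n$ are 1-Lipschitz by (3). Hence, by the Borel–Cantelli lemma, almost surely for all large $n$,

$$|L_n-R_n|\le3\delta\quad\text{on }W_n.\tag{7}$$

When (7) holds, $L_n>5\delta$ on $W_n\cap\{R_n>8\delta\}$, and $L_n<4\delta$ on $W_n\cap A_\delta$. Also $L_n\ge-D$ everywhere. Substituting in (4), once $\Pi(V_n)\le\Pi(A_\delta)/2$ we get

$$\Pi(R_n>8\delta\mid Y_{1:n})\le\frac{e^{-5n\delta}+e^{nD}\,\Pi(V_n)}{e^{-4n\delta}\,\big[\Pi(A_\delta)-\Pi(V_n)\big]}\le\frac{2(1+C_1)}{\Pi(A_\delta)}\,e^{-n\delta}.\tag{8}$$

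This proves (a). Part (b) follows from (a), (5) and Lemma 1. ∎

REMARK 1 (Relation to the original argument). SRG base their proof on their Lemma 1(c). It claims that $Ee^{-\alpha nL_n(\mathbf Q)}\le e^{-Cnd_n^2(\mathbf Q,\mathbf Q_0)}$ for some $\alpha\in(0,1)$ and $C>0$. Whenever this is true, Jensen's inequality gives $R_n\ge(C/\alpha)d_n^2$, and hence (5). So Theorem 1(b) covers every model in which that lemma is valid.

It also covers models in which the lemma fails. Take $K=1$, $\tau_1=1/2$ and i.i.d. errors with density $|y|$ on $[-1,1]$. Assumption 4 holds, but a shift of the true curve by $u\in[-1,1]$ has excess risk $|u|^3/6$, which has no quadratic lower bound.

REMARK 2 (Checking Assumption 4). We have $m_i(t)>0$ for all $t>0$ exactly when the $K$ quantiles of $F_i$ are unique. Assumption 4 holds if $\inf_im_i(t)>0$ for all $t>0$. This is so in each of the following cases:

- the densities of the $Y_i$ have a common positive lower bound within a fixed distance of the $q_{ij}$;
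- the responses follow a location model whose i.i.d. errors have unique $\tau_j$-quantiles;
- $\mathcal X$ is compact, $F_i=F(\cdot\mid X_i)$ with $F(y\mid x)$ jointly continuous, and the conditional $\tau_j$-quantiles are unique and continuous on $\mathcal X$.

If the pairs $(X_i,Y_i)$ are i.i.d., uniqueness of the conditional quantiles is enough. Indeed, for almost every covariate sequence, the strong law gives $p_n(t,\kappa)\to\Pr(m_1(t)<\kappa)$ for all rational $t,\kappa>0$. This limit tends to $0$ with $\kappa$, and monotonicity covers the remaining values of $t$ and $\kappa$.

REMARK 3 (Scale parameters). SRG anticipate, in their Remark 3, an extension to the likelihood $\prod_jf_{\tau_j}((y-Q_{\tau_j}(x))/\sigma_j)$. The proof above gives it when $\boldsymbol\sigma$ is a priori independent of $\mathbf Q$ and lies in $[1/\Lambda,\Lambda]^K$ for some $\Lambda\ge1$.

Split $L_n=\sum_jL_{nj}$ according to (2). Given $\boldsymbol\sigma$, the posterior of $\mathbf Q$ is (4) with $L_n^{\boldsymbol\sigma}=\sum_jL_{nj}/\sigma_j$ in place of $L_n$, and $|L_n^{\boldsymbol\sigma}|\le\Lambda D$. Take $c=\Lambda D+(3K+2)\Lambda\delta$ and apply the argument for (7) to each $L_{nj}$. Since $EL_{nj}\ge0$, almost surely for large $n$,

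$$R_n/\Lambda-3K\Lambda\delta\le L_n^{\boldsymbol\sigma}\le\Lambda R_n+3K\Lambda\delta\quad\text{on }W_n,\text{ for all }\boldsymbol\sigma.$$

As in (8), the conditional posterior probability of $\{R_n>(6K+2)\Lambda^2\delta\}$ is then at most $2(1+C_1)e^{-n\Lambda\delta}/\Pi(A_\delta)$. This bound does not involve $\boldsymbol\sigma$, so it holds for the marginal posterior too, and Theorem 1(b) follows for that posterior.

## 3 Necessity of the Identifiability Condition

The proof of Theorem 1 does not depend on this section, whose purpose is to show that the correction gives up nothing. We first show that the statement of SRG can fail even with unique quantiles and a two-point prior. The mechanism is the oscillation of a misspecified posterior noticed by Berk (1966).

EXAMPLE 1. Let $(\tau_1,\tau_2)=(1/3,2/3)$, $\mathcal X=[0,1]$ and $X_i=2^{-i}$. Let $H$ and $G$ be the uniform distribution functions on $[0,1]\cup[2,3]\cup[4,5]$ and on $[-1,5]$, respectively, and put

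$$F_i=(1-X_i)H+X_iG.$$

Each $F_i$ has a positive density on $[-1,5]$, and its two quantiles are $1$ and $3$. Let $\mathcal G$ consist of the constants $1,2,3,4$, and let $\Pi$ give mass $1/2$ to each of $\mathbf Q_0=(1,3)$ and $\mathbf Q_1=(2,4)$. All the assumptions of SRG hold, because $\mathcal X$ is compact, $\mathcal G$ is a finite set of constants and $\mathbf Q_0$ has positive prior mass.

By (2), $\ell_i(\mathbf Q_1)$ equals $1$, $0$ or $-1$ according as $Y_i$ lies in $[0,1]$, $[2,3]$ or $[4,5]$. We may generate the data by drawing an i.i.d. sequence from $H$ and independently replacing its $i$th term, with probability $2^{-i}$, by a draw from $G$. Almost surely only finitely many terms are replaced. Thus $nL_n(\mathbf Q_1)$ differs by an eventually constant amount from a random walk with steps uniform on $\{-1,0,1\}$. Such a walk is almost surely unbounded below, so

$$\limsup_{n\to\infty}\Pi(\{\mathbf Q_1\}\mid Y_{1:n})=\limsup_{n\to\infty}\frac1{1+e^{nL_n(\mathbf Q_1)}}=1\quad a.s.\ [P].$$

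Since $d_n(\mathbf Q_1,\mathbf Q_0)=\sqrt2$ for all $n$, the posterior is inconsistent.

The gap in SRG lies in the proof of their Lemma 1. It applies the inequality $e^t-1<2t$ to a multiple of a log-likelihood ratio. That quantity can be negative, and the inequality is false for $t<0$.

The next proposition shows that every violation of Assumption 4 produces a counterexample. As in SRG, the covariate determines the response distribution.

PROPOSITION 1. *Suppose that $F_i$ depends on $i$ only through $X_i$, and that the true curves $Q_{0\tau_j}$ are bounded. Then the following are equivalent.*

*(i) Assumption 4 holds.*

*(ii) For every class $\mathcal G$ containing the true curves and every prior $\Pi$ such that Assumptions 1, 2 and 3 hold, $\Pi(d_n(\mathbf Q,\mathbf Q_0)>\epsilon\mid Y_{1:n})\to0$ a.s. $[P]$ for all $\epsilon>0$.*

Theorem 1 shows that (i) implies (ii), and Appendix A proves the converse. The equivalence is unaffected if we restore the two conditions of SRG that were dropped. Their second moment condition, $\sum_ii^{-2}E\ell_i^2<\infty$, follows from $|\ell_i|\le D$, and $\mathcal X$ may be any set, compact or not.

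## 4 Conclusion

For a bounded class of curves, under the prior support and sieve assumptions of SRG, posterior concentration in excess risk reduces to the uniform bound (7) and the ratio (8). Consistency in the empirical $L_2$ metric is then a matter of identifiability, and Assumption 4 describes exactly when it holds for all such classes and priors. The argument allows any fixed number of quantiles and requires neither densities nor moments of the responses.

## Appendix

### A Details of the Proof of Proposition 1

Suppose Assumption 4 fails for some $t>0$. For $1\le j\le K$, $s\in\{-t,t\}$ and $k\ge1$, define

$$S_k(j,s)=\{X_i:\ |F_i(q_{ij}+s)-\tau_j|<1/k\}.$$

Since $X_i$ determines $F_i$ and $q_{ij}$, we have $X_i\in S_k(j,s)$ exactly when the displayed inequality holds for the index $i$. So $m_i(t)<1/k$ exactly when $X_i$ lies in one of these $2K$ sets.

The sets decrease with $k$, and hence so do their upper frequencies $\limsup_nn^{-1}\#\{i\le n:X_i\in S_k(j,s)\}$. If all $2K$ upper frequencies tended to $0$, Assumption 4 would hold at $t$. Therefore there are a pair $(j,s)$, a number $\gamma>0$ and integers $0=N_0<N_1<N_2<\cdots$ such that, with $S_k=S_k(j,s)$,

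$$\#\{i\le N_k:X_i\in S_k\}>\gamma N_k\quad\text{for all }k\ge1.\tag{9}$$

Obtain $\mathbf Q^{(k)}$ from $\mathbf Q_0$ by adding $s\,I_{(x\in S_k)}$ to its $j$th coordinate. Let $\mathcal G$ consist of the coordinates of $\mathbf Q_0$ and of all the $\mathbf Q^{(k)}$. Let $\Pi$ be the law of $\mathbf Q^{(J)}$, where $J$ is a positive random integer with

$$\Pr(J>k)=e^{-N_k^2},\qquad k\ge0.$$

Assumption 2 is clear. By monotonicity of the integrand in (6),

$$r_{ij}(s)\le t\,|F_i(q_{ij}+s)-\tau_j|,$$

so $R_n(\mathbf Q^{(k)})\le t/k$ for all $n$. Each $\mathbf Q^{(k)}$ has positive prior mass, which gives Assumption 1. For Assumption 3, take $W_n=\{\mathbf Q^{(1)},\dots,\mathbf Q^{(n)}\}$ and let $V_n$ be its complement. Then $W_n$ has at most $n\le e^{nb}/b$ points. Since $N_n\ge n$, we also have $\Pi(V_n)\le e^{-n^2}\le e^{c^2/4}e^{-cn}$.

Now put $\epsilon=t\sqrt\gamma$ and $n=N_k$. For $l\le k$ we have $S_l\supseteq S_k$, so (9) gives $d_n(\mathbf Q^{(l)},\mathbf Q_0)>\epsilon$. Hence $\Pi(d_n(\mathbf Q,\mathbf Q_0)\le\epsilon)\le\Pr(J>k)=e^{-n^2}$. Using $|L_n|\le D$ in (4),

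$$\Pi\big(d_n(\mathbf Q,\mathbf Q_0)\le\epsilon\mid Y_{1:n}\big)\le e^{2nD-n^2}.$$

Thus $\Pi(d_n(\mathbf Q,\mathbf Q_0)>\epsilon\mid Y_{1:n})\to1$ along $n=N_k$ for every data sequence, and (ii) fails. ∎

## References

BERK, R.H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51–58.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

JIANG, W. and TANNER, M.A. (2008). Gibbs posterior for variable selection in high-dimensional classification and data mining. *Ann. Statist.* **36**, 2207–2231.

KNIGHT, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26**, 755–770.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

MARTIN, R. and SYRING, N. (2022). Direct Gibbs posterior inference on risk minimizers: construction, concentration, and calibration. arXiv:2203.09381.

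MILDNER, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

RAMAMOORTHI, R.V., SRIRAM, K. and MARTIN, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10**, 759–789.

SHALIZI, C.R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3**, 1039–1074.

SRIRAM, K. and RAMAMOORTHI, R.V. (2014). Posterior consistency in misspecified models for i.n.i.d response. arXiv:1408.6015.

SRIRAM, K. and RAMAMOORTHI, R.V. (2018). On posterior concentration rates for Bayesian quantile regression based on the misspecified asymmetric Laplace likelihood. arXiv:1812.03652.

SRIRAM, K., RAMAMOORTHI, R.V. and GHOSH, P. (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Anal.* **8**, 479–504. Correction (2017), **12**, 1217–1219.

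SRIRAM, K., RAMAMOORTHI, R.V. and GHOSH, P. (2016). On Bayesian quantile regression using a pseudo-joint asymmetric Laplace likelihood. *Sankhyā A* **78**, 87–104.

STEINWART, I. and CHRISTMANN, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli* **17**, 211–225.

YU, K. and MOYEED, R.A. (2001). Bayesian quantile regression. *Statist. Probab. Lett.* **54**, 437–447.
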